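# Fixed-time input-to-state stabilization of 1-D parabolic equations without splitting: a linear memoryless boundary feedback with bounded sup-norm gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Zhu obtained both input-to-state stability (ISS) and fixed-time stability for 1-D parabolic equations with Dirichlet boundary disturbances by splitting the state, so their controller carries a copy of the plant. This paper asks whether a linear memoryless feedback can do the same. We prove that no integral feedback whose kernel is piecewise continuous from $[0,T)$ into $L^2$ can, however fast the kernel grows near the settling time $T$. Adding one moving point sensor changes the answer. For known time-independent coefficients and every $T>0$, we construct a $T$-periodic linear state feedback whose gain is uniformly bounded with respect to the supremum norm. It brings the undisturbed state to zero at time $T$, and within $2T$ from any initial time. The closed loop is fixed-time ISS in $L^2$ and $L^\infty$ with respect to bounded in-domain disturbances, Dirichlet boundary disturbances and measurement noise. The design has one constant backstepping parameter, and we determine exactly which of its values work.

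## 1 Introduction

Backstepping stabilizes a 1-D parabolic equation at any exponential rate by a boundary feedback that is linear and memoryless [13]. The resulting loop is input-to-state stable with respect to boundary disturbances [12].

Exact convergence in a given time is more demanding. Coron and Nguyen [5] achieve it by switching through backstepping kernels whose damping parameters tend to infinity. Continuously varying kernels are used in [7,15], and switching schemes for distributed controls in [18,19]. The linear gains in these designs are unbounded near the terminal time, and in [5,18] uniform Lyapunov stability is obtained by a nonlinear truncation. In finite dimensions a bounded linear gain cannot give exact convergence (see [1] for sharp statements), and a large class of prescribed-time algorithms is fragile under measurement noise [3].

Combining finite-time convergence with ISS is harder still. Nonlinear terms acting inside the domain can do it [14,16]. With boundary control, Han et al. [10] obtained these "dual properties" for the heat equation with in-domain disturbances, using nonlinear state-dependent switching. Zheng and Zhu [20] treated unstable plants and Dirichlet boundary disturbances by a splitting $u=v+w$. Here $v$ is an undisturbed copy of the plant, started from the initial datum and driven by the law of [5], while a fixed kernel acts on $w$. Their controller is linear, but it must store and propagate $v$. They leave fixed-time ISS with Dirichlet boundary disturbances open.

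We ask whether the splitting can be removed: **can a linear memoryless boundary feedback have the dual properties?** The answer has three parts.

- It cannot if it is an integral feedback with a kernel that is piecewise continuous from $[0,T)$ into $L^2$ (Theorem 1). This excludes the linear laws of [5,7] applied directly to $u$.
- It can if one moving point measurement is added (Theorem 2). For the plants of [20] we obtain fixed-time ISS, uniformly in the initial time and including measurement noise, with a gain that is bounded with respect to the supremum norm.
- After a normalization of time, the law with parameter $\lambda\ge 0$ works if and only if $(\lambda+\pi^2)T^2>1/4$ (Theorems 2 and 3).

To our knowledge, no linear memoryless boundary feedback was previously known to make the heat equation both uniformly stable and fixed-time convergent, even with unbounded gain.

The idea is to compress one backstepping kernel towards the actuator instead of amplifying it. An average of Galilean transforms then maps the closed loop to a target system on a triangle that opens from a single point. This target system has no initial datum, so its solution is zero.

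Several ingredients are classical: the Galilean and Appell symmetries of the heat equation [17], transformation operators [8], and the Kaiser window [11]. The special solutions appearing in (22) are known from problems on uniformly moving intervals [4] and from the observability estimates of Ervedoza and Zuazua [6]. What is new is their realization by a bounded feedback and the stability analysis of that loop.

Section 2 sets up the problem. Section 3 gives the control law and the main results, which are proved in Section 4. Section 5 treats an example, and Section 6 concludes.

**Notation.** We write $u[t]:=u(\cdot,t)$, $\|\cdot\|_q$ for the norm of $L^q(0,1)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$. The modified Bessel functions are $I_0,I_1$. Constants $C$ may depend on the plant and the design parameters. Unless indicated, they do not depend on the initial time, the initial datum or the disturbances.

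## 2 Problem setting and preliminaries

### 2.1 Problem setting

For an initial time $s\ge0$, consider

$$
\begin{aligned}
&u_t=\mathcal Au+f:=(a(x)u_x)_x+c(x)u+f,\qquad x\in(0,1),\ t>s,\\
&u(0,t)=d_0(t),\qquad u(1,t)=U(t)+d_1(t),\qquad u[s]=u_0\in L^2(0,1).
\end{aligned}\tag{1}
$$

As in [20], $a\in H^2(0,1)$ is positive on $[0,1]$ and $c\in H^1(0,1)$. A linear memoryless feedback is a law

$$U(t)=K(t)\big(u[t]+n[t]\big),\tag{2}$$

where each $K(t)$ is a linear functional and $n$ is measurement noise. The functions $f,d_0,d_1,n$ are Borel and bounded on bounded time intervals. We denote by $D(s,t)$ the sum of their supremum norms over the time interval $(s,t)$.

Given $T>0$, the dual properties of [10,20] concern the case $s=0$, $n=0$.

- **(P1)** Without disturbances, $\|u[t]\|_2\to0$ as $t\to T^-$ for every $u_0$.
- **(P2)** The loop is ISS in $L^2$ on $(0,T)$. By linearity this means that $\|u[t]\|_2\le C(\|u_0\|_2+D(0,t))$ for $0<t<T$.

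Let $\ell:=\int_0^1a^{-1/2}\,dx$. Taking $t/\ell^2$ as the new time multiplies $a,c,f$ by $\ell^2$ and replaces $T$ by $T/\ell^2$. We therefore assume, without loss of generality, that

$$\int_0^1a(x)^{-1/2}\,dx=1.\tag{3}$$

### 2.2 Preliminaries

Let $\mathcal A\phi_j=-\mu_j\phi_j$, $j\ge1$, be the orthonormal Dirichlet eigenpairs. Let $S(t)$ be the Dirichlet semigroup, and put $b_j:=-a(1)\phi_j'(1)$. The Sturm–Liouville asymptotics [8] give

$$\mu_j=j^2\pi^2+O(1),\qquad |b_j|\le Cj,\qquad \|\phi_j\|_\infty\le C.\tag{4}$$

Solutions of (1) are understood in the usual weak sense: the coefficients $u_j=\langle u,\phi_j\rangle$ satisfy

$$\dot u_j=-\mu_ju_j+\langle f,\phi_j\rangle+a(0)\phi_j'(0)d_0+b_j(U+d_1).\tag{5}$$

By interior regularity they are continuous for $0<x<1$, $t>s$. A *closed-loop solution* is one for which $(t-s)^{1/4}U(t)$ is locally bounded, up to $t=s$, and (2) holds for almost every $t$.

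We write $u=u^\circ+\mathcal WU$, where $u^\circ$ is the solution with $U=0$ and

$$\mathcal WU[t]=\int_s^tB(t-r)U(r)\,dr,\qquad B(\tau):=\sum_jb_je^{-\mu_j\tau}\phi_j .$$

By (4), $\|B(\tau)\|_2\le C\tau^{-3/4}$ for $\tau\le T$. For the heat equation ($a=1$, $c=0$) we write $\mathcal W_0$ in place of $\mathcal W$.

For $0\le s<T$ and $0\le\alpha<1$, let $\mathcal X_\alpha$ be the space of functions on $(s,T)$ for which the equivalent norms

$$|V|_{\alpha,M}:=\operatorname*{ess\,sup}_{s<t<T}\,(t-s)^\alpha e^{-M(t-s)}|V(t)|,\qquad M\ge0,$$

are finite. For $q\in\{2,\infty\}$, $\alpha=1/(2q)$ and $s<t\le T$, the maximum principle and (4) give

$$\|u^\circ[t]\|_q\le C\big(\|u_0\|_q+D(s,t)\big),\qquad \|u^\circ[t]\|_\infty\le C\big((t-s)^{-\alpha}\|u_0\|_q+D(s,t)\big),\tag{6}$$

$$\|\mathcal WU[t]\|_q+(t-s)^\alpha\|\mathcal WU[t]\|_\infty\le C|U|_{\alpha,0}.\tag{7}$$

For $q=2$, the first term in (7) is estimated by the bound on $B$. The second is estimated by applying (6) from time $(s+t)/2$ with $d_1=U$. If $U$ is bounded, then $u\in C([s,T];L^2)$.

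**Lemma 1.** *Let $\mathcal RV(t)=\int_s^tR(t,r)V(r)\,dr$, where $|R(t,r)|\le\Gamma_t(t-r)$ and each $\Gamma_t$ is nonincreasing. Then the norm of $\mathcal R$ with respect to $|\cdot|_{\alpha,M}$ is at most*
$$\frac1{1-\alpha}\sup_t\int_0^Te^{-M\tau}\Gamma_t(\tau)\,d\tau .$$
*In particular, if $|R(t,r)|\le C(t-r)^{-3/4}$, this norm tends to zero as $M\to\infty$, and $I-\mathcal R$ has a causal inverse on $\mathcal X_\alpha$ that is bounded uniformly in $s$.*

**Proof.** As functions of $r\in(s,t)$, $e^{-M(t-r)}\Gamma_t(t-r)$ is nondecreasing and $(r-s)^{-\alpha}$ is nonincreasing. By Chebyshev's integral inequality [9], the integral of their product is at most the integral of the first times the mean of the second. That mean is $(t-s)^{-\alpha}/(1-\alpha)$. The last assertion follows by a Neumann series. ∎

The next lemma is the classical reduction to the heat equation, in the form we need. Let $\xi\mapsto x(\xi)$ be the inverse of $x\mapsto\int_0^xa^{-1/2}$, and put

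$$m(\xi):=\big(a(x(\xi))/a(1)\big)^{1/4},\qquad \check h(\xi):=m(\xi)h(x(\xi)).$$

This substitution turns $\mathcal A$ into $\partial_\xi^2+c_*$, where $c_*=c(x(\cdot))-m''/m\in L^2(0,1)$. By [8, Section 1.3], there is a Volterra operator $G$ with continuous kernel such that, for every $z$, $I+G$ maps $\sinh(\sqrt z\,\xi)/\sqrt z$ to the solution of

$$\varphi''+c_*\varphi=z\varphi,\qquad \varphi(0)=0,\quad \varphi'(0)=1.$$

Define $\mathcal Th:=(I+G)^{-1}\check h$. This operator is bounded and boundedly invertible on $L^2$, on $L^\infty$, and on the bounded Borel functions. Since $m(1)=1$, we have $(\mathcal Th)(1)=h(1)-K_0h$, where $K_0$ is integration against a fixed continuous function.

**Lemma 2.** *If $u$ solves (1) with $f=d_0=d_1=0$ and $U\in L^2(s,T)$, then $v[t]:=\mathcal Tu[t]$ solves*

$$v_t=v_{xx},\qquad v(0,t)=0,\qquad v(1,t)=U(t)-K_0u[t],\qquad v[s]=\mathcal Tu_0.\tag{8}$$

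**Proof.** If $U=0$ and $u_0=\phi_j$, then $v$ is a multiple of $e^{-\mu_j(t-s)}\sin(\sqrt{\mu_j}x)/\sqrt{\mu_j}$, and (8) is clear. By density, (8) holds for $U=0$ and all $u_0$.

If $u_0=0$, extend $U$ by zero and take Laplace transforms at large real $z$. We get $\hat u=\hat Uh_z$, where $\mathcal Ah_z=zh_z$, $h_z(0)=0$ and $h_z(1)=1$. The function $\mathcal Th_z$ is a multiple of $\sinh(\sqrt z\,x)$ and equals $1-K_0h_z$ at $x=1$. Hence $\hat v=(\hat U-K_0\hat u)\sinh(\sqrt z\,x)/\sinh\sqrt z$, which is (8). ∎

## 3 Control design

### 3.1 An obstruction for integral feedback

We first consider laws of the usual backstepping form.

**Theorem 1.** *Let $k:[0,T)\to L^2(0,1)$ be measurable and map each $[0,T']$, $T'<T$, into a relatively compact set. Let $U(t)=\langle k[t],u[t]\rangle$. If (P1) holds, then (P2) fails. It fails already for $u_0=0$, $d_0=d_1=0$ and bounded continuous $f$.*

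The hypothesis holds whenever $k$ is piecewise continuous, with one-sided limits, on each $[0,T']$. It places no restriction on the growth of $k$ as $t\to T^-$.

### 3.2 A feedback with a moving sensor

Fix $\lambda\ge0$, and let

$$\kappa(\eta):=I_0\big(\sqrt{\lambda(1-\eta^2)}\big),\qquad \omega_j:=\sqrt{\lambda+j^2\pi^2},\quad j\ge 1.$$

The function $\kappa$ is smooth and even, and $\kappa(\pm1)=1$. Its derivative is $\kappa'(\eta)=k_\lambda(1,\eta)$, where

$$k_\lambda(x,y)=-\lambda y\,\frac{I_1\big(\sqrt{\lambda(x^2-y^2)}\big)}{\sqrt{\lambda(x^2-y^2)}}$$

is the standard backstepping kernel [13]. Integrating $e^{\sqrt\lambda\,x_1+\zeta x_3}$ over the unit sphere of $\mathbb R^3$, and continuing analytically in $\zeta$, gives the known identity [11]

$$\int_{-1}^1\kappa(\eta)e^{\zeta\eta}\,d\eta=\frac{2\sinh\sqrt{\zeta^2+\lambda}}{\sqrt{\zeta^2+\lambda}}.\tag{9}$$

The zeros of this entire function are $\pm i\omega_j$, $j\geq1$.

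For $0<t<T$, put

$$\rho=\rho(t):=1-\frac tT,\qquad g(y):=\kappa'(1-y)-\frac1T\kappa(1-y).$$

Extend functions on $(0,1)$ to odd functions on $(-1,1)$, and define

$$\mathcal F(t)h:=e^{t/T^2}h(1-2\rho)+\int_0^2g(y)\,e^{\frac y{2T}-\frac{\rho y^2}{4T}}\,h(1-\rho y)\,dy.\tag{10}$$

The control law is (2) with

$$K(t):=K_0+\mathcal F(t)\mathcal T,\tag{11}$$

extended $T$-periodically. It consists of a weighted integral and one point measurement. The point lies at $x(|2t/T-1|)$, so the sensor travels from the actuator to the far end and back once per period. Since $\kappa\le e^{\sqrt\lambda}$ and $\|\kappa'\|_{L^1(-1,1)}=2(\kappa(0)-1)$,

$$|K(t)h|\le C_{a,c}\,(1+1/T)\,e^{\sqrt\lambda+1/T}\sup|h|,\tag{12}$$

where $C_{a,c}$ depends only on $a$ and $c$.

The only design condition is

$$(\lambda+\pi^2)\,T^2>\tfrac14 .\tag{13}$$

For $s\ge0$, let $s^*:=T(\lceil s/T\rceil+1)$ be the end of the first complete period after $s$. Thus $0^*=T$ and $s^*<s+2T$.

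**Theorem 2.** *Assume (13), and let $q\in\{2,\infty\}$. For every $s\ge0$ and $u_0\in L^q(0,1)$, system (1) under (2), (11) has a unique closed-loop solution. It belongs to $C([s,\infty);L^2)$ and has the following properties.*

*(i) Without disturbances and noise, $u[t]=0$ for all $t\ge s^*$.*

*(ii) Fix $0<\gamma<(\lambda+\pi^2)T^2-\frac14$. Let $\vartheta(\tau):=e^{-\gamma/\tau}$ for $\tau>0$ and $\vartheta(\tau):=0$ for $\tau\le0$. Then, for all $t\ge s$,*

$$\|u[t]\|_q\le C\,\vartheta(s^*-t)\,\|u_0\|_q+C\,D\big(\max\{s,t-2T\},\,t\big),\tag{14}$$

*where $C$ depends only on $a,c,T,\lambda,\gamma$.*

Estimate (14) is a fixed-time ISS estimate, and it contains (P1) and (P2). It also shows that the effect of any disturbance disappears completely within time $2T$.

**Theorem 3.** *If (13) fails, the undisturbed loop (1), (2), (11) has a solution on $[0,T)$ with bounded initial datum and $\inf_{t<T}\|u[t]\|_2>0$.*

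**Remark 1.** Used as a stationary feedback for the heat equation, $k_\lambda$ gives the decay rate $\lambda+\pi^2$. The same kernel, used as in (10), achieves precisely the settling times $T>1/(2\sqrt{\lambda+\pi^2})$.

**Remark 2.** The bound (12) concerns the supremum norm, which is also the norm in which the noise is measured. The functional $K(t)$ contains a point evaluation and is not bounded on $L^2$. As $t\to T^-$, the integral in (10) concentrates on a window of length $2\rho(t)$ while its total mass stays bounded.

## 4 Stability assessment

### 4.1 Estimate over one period

Let $P(y,\tau):=\dfrac{y}{2\sqrt\pi\,\tau^{3/2}}e^{-y^2/(4\tau)}$ for $y,\tau>0$. Its Laplace transform in $\tau$ is $e^{-y\sqrt z}$. Moreover, $P(y,\tau)\le Cy^{-2}$ and $\int_0^\infty P(y,\tau)\,dy=(\pi\tau)^{-1/2}$. By the method of images,
$$\mathcal W_0V(x,t)=\int_s^t\Pi(x,t-r)V(r)\,dr,\qquad |x|<1,$$
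where

$$\Pi(x,\tau)=\sum_{j\ge0}\big(P(2j+1-x,\tau)-P(2j+1+x,\tau)\big)=P(1-x,\tau)-P(1+x,\tau)+O(1).\tag{15}$$

The sensor touches the actuator at both ends of the period. Near these times the loop operator is not small, even on short intervals. We will invert its singular parts exactly.

Let $\mathcal H$ be the class of functions on $(0,\infty)$ that satisfy $|H(\tau)|\le C\tau^{-1/2}(1+\tau)^{-1}$.

**Lemma 3.** *Let $\nu$ be the sum of a multiple of the Dirac mass $\delta_2$ and a bounded density on $(0,2)$. Put*
$$N(p):=\int e^{-py}\,d\nu(y),\qquad H:=\int P(y,\cdot)\,d\nu(y).$$
*Suppose that $N(p)\ne1$ whenever $|\operatorname{Im}p|\le\operatorname{Re}p$. Then $H\in\mathcal H$, and there is $R\in\mathcal H$ with $R=H+H*R$.*

**Proof.** The function $N$ is entire, and $|N(p)|\le C/(1+|p|)$ for $|\arg p|\le\pi/3$. So $1-N$ has finitely many zeros in that sector. Consequently it is bounded away from zero on a sector $|\arg p|\le\beta$ with $\pi/4<\beta<\pi/3$.

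Let $F(z)$ be either $N(\sqrt z)$, which is the Laplace transform of $H$, or $N(\sqrt z)/(1-N(\sqrt z))$. For $z\neq0$ and $|\arg z|\le2\beta$, the function $F$ is analytic and satisfies

$$|F(z)|\le C|z|^{-1/2},\qquad |F(z)-F(0)|\le C|z|^{1/2}.$$

Hence $F$ is the Laplace transform of $\frac1{2\pi i}\int e^{z\tau}F(z)\,dz$, where the contour consists of the rays $\arg z=\pm2\beta$. The first bound shows that this function is $O(\tau^{-1/2})$. Since $\int e^{z\tau}dz=0$ on the contour, the second shows that it is $O(\tau^{-3/2})$. The two choices of $F$ give $H$ and $R$. ∎

Let $\theta(t)$ be either $t/T$ or $1-t/T$. For $0\le s<t<T$, define

$$\mathcal C^\theta_HV(t):=\int_s^tH\Big(\frac{t-r}{\theta(t)\theta(r)}\Big)\frac{V(r)}{\theta(t)^{1/2}\theta(r)^{3/2}}\,dr.\tag{16}$$

These operators arise from the identity

$$e^{\theta'\theta(t)y^2/4}\,P\big(\theta(t)y,\,t-r\big)=P\Big(y,\frac{t-r}{\theta(t)\theta(r)}\Big)\frac1{\theta(t)^{1/2}\theta(r)^{3/2}},\tag{17}$$

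which follows from $\theta(t)^2-\theta(t)\theta(r)=\theta'\theta(t)(t-r)$.

**Lemma 4.** *For $H\in\mathcal H$, the operator $\mathcal C_H^\theta$ is bounded with respect to $|\cdot|_{\alpha,M}$, uniformly in $s$ and $M$. If $H$ and $R$ are as in Lemma 3, then $(I-\mathcal C_H^\theta)^{-1}=I+\mathcal C_R^\theta$.*

**Proof.** Since $\theta(t)^2\le\theta(t)\theta(r)+(t-r)/T$, the kernel in (16) is bounded in modulus by

$$\frac{C\,\theta(t)}{(t-r)^{1/2}\big(\theta(t)\theta(r)+t-r\big)}\le\frac{C(1+1/T)\,\theta(t)}{(t-r)^{1/2}\big(\theta(t)^2+t-r\big)}.$$

The right side decreases in $t-r$, and its integral over $t-r\in(0,\infty)$ is $C(1+1/T)\pi$. Lemma 1 gives the first claim.

Put $\sigma(t):=-1/(\theta'\theta(t))$. Then $d\sigma=\theta^{-2}dt$ and $\sigma(t)-\sigma(r)=(t-r)/(\theta(t)\theta(r))$. Thus $\theta^{1/2}\mathcal C_H^\theta V$ is the convolution of $H$ with $\theta^{1/2}V$ in the variable $\sigma$. By Fubini's theorem, $\mathcal C_H^\theta\mathcal C_R^\theta=\mathcal C_R^\theta\mathcal C_H^\theta=\mathcal C_{H*R}^\theta$, which gives the second claim. ∎

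**Lemma 5.** *Assume (13). Let $0\le s<T$, $q\in\{2,\infty\}$, $\alpha=1/(2q)$ and $u_0\in L^q$. Then there is a unique closed-loop solution on $[s,T]$. Its control belongs to $\mathcal X_\alpha$, and for $s<t\le T$,*

$$\|u[t]\|_q+(t-s)^\alpha\|u[t]\|_\infty\le C\big(\|u_0\|_q+D(s,t)\big).\tag{18}$$

**Proof.** *Step 1: a scalar equation.* Put $V:=U-K_0\mathcal WU$. By Lemma 1, $U\mapsto V$ is a causal automorphism of $\mathcal X_\alpha$, with bounds independent of $s$. By Lemma 2, $\mathcal T\mathcal WU=\mathcal W_0V$. The feedback law is therefore equivalent to

$$V-\mathcal LV=e,\qquad \mathcal LV(t):=\mathcal F(t)\,\mathcal W_0V[t],\qquad e(t):=K(t)\big(u^\circ[t]+n[t]\big).$$

By (6) and (12), $|e|_{\alpha,0}\le C(\|u_0\|_q+D(s,T))$. In view of (6) and (7), it suffices to show that $I-\mathcal L$ has a causal inverse on $\mathcal X_0$ and on $\mathcal X_{1/4}$, bounded uniformly in $s$. Causality then allows us to replace $D(s,T)$ by $D(s,t)$.

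*Step 2: the singular parts.* Define

$$\nu_0:=-\delta_2,\qquad d\nu_1:=e^{y/(2T)}\big(d\delta_2+g(y)\,dy\big).$$

Let $N_0,H_0$ and $N_1,H_1$ be the associated functions from Lemma 3, and put $\mathcal C_0:=\mathcal C_{H_0}^{t/T}$ and $\mathcal C_1:=\mathcal C_{H_1}^\rho$. By (10), the kernel of $\mathcal L$ is

$$L(t,r)=\int e^{-\rho(t)y^2/(4T)}\,\Pi\big(1-\rho(t)y,\,t-r\big)\,d\nu_1(y).$$

Suppose that $t\ge T/2$. Then $1-\rho y\ge0$, so (15) gives $\Pi(1-\rho y,\cdot)=P(\rho y,\cdot)+O(1)$. By (17) with $\theta=\rho$, $L$ is the kernel of $\mathcal C_1$ plus a bounded function.

Suppose that $t<T/2$. Then $\rho>1/2$, so the density of $\nu_1$ contributes $O((t-r)^{-1/2})$. The Dirac mass contributes $-e^{t/T^2}P(2t/T,t-r)+O(1)$. By (17) with $\theta=t/T$ and $y=2$, the leading term is the kernel of $\mathcal C_0$.

With $\chi$ denoting the indicator of $\{t<T/2\}$, we have shown that

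$$\mathcal L=\mathcal M+\mathcal R,\qquad \mathcal M:=\chi\,\mathcal C_0+(1-\chi)\,\mathcal C_1,$$

where the kernel of $\mathcal R$ is $O((t-r)^{-1/2})$.

*Step 3: inversion.* We have $1-N_0(p)=1+e^{-2p}$, whose zeros are purely imaginary and nonzero. With $\zeta:=p-\frac1{2T}$, an integration by parts gives

$$1-N_1(p)=1-e^{-2\zeta}-e^{-\zeta}\int_{-1}^1\Big(\kappa'-\frac\kappa T\Big)e^{\zeta\eta}\,d\eta=e^{-\zeta}\Big(\zeta+\frac1T\Big)\int_{-1}^1\kappa\,e^{\zeta\eta}\,d\eta .$$

By (9), the zeros are $p=-\frac1{2T}$ and $p=\frac1{2T}\pm i\omega_j$. Condition (13) says exactly that none of them satisfies $|\operatorname{Im}p|\le\operatorname{Re}p$.

By Lemmas 3 and 4, $I-\mathcal C_0$ and $I-\mathcal C_1$ have causal inverses, bounded uniformly in $s$ and $M$. The same holds for $I-\mathcal M$. Indeed, by causality the unique solution of $V-\mathcal MV=e$ is

$$V=V_0+(I-\mathcal C_1)^{-1}(1-\chi)(e+\mathcal C_1V_0),\qquad V_0:=\chi(I-\mathcal C_0)^{-1}e .$$

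By Lemma 1, the norm of $\mathcal R$ is $O(M^{-1/2})$. Fix $M$, independently of $s$, so that $(I-\mathcal M)^{-1}\mathcal R$ has norm at most $1/2$. A Neumann series now inverts $I-\mathcal L$. ∎

For bounded $u_0$ the control is bounded, so $u\in C([s,T];L^2)$. By (18) and density, this continuity holds for all $u_0\in L^2$.

### 4.2 The disturbance-free system

Let $v$ be odd in $x$, continuous on $[-1,1]\times(0,T)$, and a solution of $v_t=v_{xx}$ in the interior. On the triangle $\Delta:=\{|x|\le t/T,\ 0<t<T\}$, define

$$v^\eta(x,t):=e^{-\frac{\eta x}{2T}-\frac{\eta^2\rho}{4T}}\,v(x+\eta\rho,t),\qquad Z:=\int_{-1}^1\kappa(\eta)\,v^\eta\,d\eta .\tag{19}$$

These functions are well defined because $|x|+\rho\le1$ on $\Delta$. Each $v^\eta$ is a Galilean transform of $v$, and direct differentiation gives

$$v^\eta_t=v^\eta_{xx},\qquad \partial_\eta v^\eta=\rho\,v^\eta_x-\frac x{2T}\,v^\eta .$$

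Hence $Z_t=Z_{xx}$ inside $\Delta$. Also $Z(0,t)=0$, because $v^\eta(0,t)$ is odd in $\eta$. Integrating by parts in $\eta$, we obtain

$$\rho Z_x+\frac{2-x}{2T}Z=v^1-v^{-1}-\int_{-1}^1\Big(\kappa'-\frac\kappa T\Big)v^\eta\,d\eta .\tag{20}$$

In particular, $Z$ and $Z_x$ are continuous on $\Delta$.

On the edge $x=t/T=1-\rho$, we have

$$v^{1-y}=E(t)\,e^{\frac y{2T}-\frac{\rho y^2}{4T}}\,v(1-\rho y,t),\qquad E(t):=e^{-\frac t{2T^2}-\frac\rho{4T}}.$$

There (20) becomes

$$\rho Z_x+\frac{1+\rho}{2T}Z=E(t)\big(v(1,t)-\mathcal F(t)v[t]\big).\tag{21}$$

Thus the feedback (10) is a homogeneous Robin condition for $Z$.

**Lemma 6.** *Assume (13), and let $s=0$. Without disturbances and noise, $v[t]:=\mathcal Tu[t]$ is given for $0<t<T$ by*

$$v(x,t)=\rho^{-1/2}e^{\frac{x^2}{4T\rho}}\sum_{j\ge1}A_j\,e^{-\omega_j^2t/\rho}\sin\frac{\omega_jx}\rho,\qquad |A_j|\le C\|u_0\|_2.\tag{22}$$

*Moreover, $\|u[t]\|_\infty\le Ce^{-\gamma/(T-t)}\|u_0\|_2$ for $T/2\le t<T$, and $u[T]=0$.*

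**Proof.** By Lemmas 2 and 5, the odd extension of $v$ solves the heat equation, satisfies $|v|\le Ct^{-1/4}\|u_0\|_2$, and has the boundary value $\mathcal F(t)v[t]$ at $x=1$. By interior continuity and dominated convergence, this boundary value is continuous on $(0,T)$. So $v$ is continuous on $[-1,1]\times(0,T)$, and (21) holds with zero right side. It follows that

$$\frac d{dt}\int_0^{t/T}Z^2\,dx=\Big(\frac1T-\frac{1+\rho}{T\rho}\Big)Z(t/T,t)^2-2\int_0^{t/T}Z_x^2\,dx\le0 .$$

To justify this, one computes on $0<x<t/T-\varepsilon$, integrates in time, and lets $\varepsilon\to0$. Since $\int_0^{t/T}Z^2dx=O(t^{1/2})$ as $t\to0$, we conclude that $Z=0$ for $0\le x\le t/T$.

Now consider the Appell transform

$$W(\eta,\sigma):=\rho^{1/2}e^{-\frac{\eta^2\rho}{4T}}v(\eta\rho,t),\qquad \sigma:=\frac t\rho=\frac{T^2}{T-t}-T .$$

It solves $W_\sigma=W_{\eta\eta}$ for $|\eta|<1/\rho$, and $\|W[\sigma]\|_2\le\|v[t]\|_2\le C\|u_0\|_2$. Evaluating (20) at $x=0$ gives

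$$W(1,\sigma)=\int_0^1k_\lambda(1,\eta)W(\eta,\sigma)\,d\eta .$$

So on $(0,1)$, $W$ solves the classical stationary backstepping loop.

By [13, Chapter 4], $\widetilde W:=W-\int_0^\eta k_\lambda(\eta,y)W(y,\sigma)\,dy$ solves $\widetilde W_\sigma=\widetilde W_{\eta\eta}-\lambda\widetilde W$ with homogeneous Dirichlet conditions. The inverse transformation preserves the value and the slope at $0$, so it maps $\sin(j\pi\eta)$ to $(j\pi/\omega_j)\sin(\omega_j\eta)$. Therefore

$$W=\sum_{j\ge1}A_je^{-\omega_j^2\sigma}\sin(\omega_j\eta)\quad\text{on }(0,1),\qquad |A_j|\le C\|u_0\|_2 .$$

For $\sigma>0$, both sides are real analytic in $\eta$ on $|\eta|<1/\rho$. They agree on that whole interval, which proves (22).

For $t\ge T/2$ we have $\sigma\ge T$, so $\sum_je^{-\omega_j^2\sigma}\le Ce^{-\omega_1^2\sigma}$. Thus

$$\|v[t]\|_\infty\le C(T-t)^{-1/2}\exp\Big(-\frac{\omega_1^2T^2-1/4}{T-t}\Big)\|u_0\|_2 .$$

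Applying $\mathcal T^{-1}$ gives the stated decay. Continuity in $L^2$ gives $u[T]=0$. ∎

### 4.3 Proofs of the main results

**Proof of Theorem 2.** By (18), the state is bounded at the end of every period. Applying Lemma 5 period by period gives existence, uniqueness and continuity. An interval of length $2T$ meets at most three periods, so

$$\|u[t]\|_q\le C\big(\|u[r]\|_q+D(r,t)\big),\qquad s\le r\le t\le r+2T.\tag{23}$$

Suppose first that there are no disturbances or noise. Lemma 6, applied on $[s^*-T,s^*]$, gives $u[s^*]=0$, and (i) follows by uniqueness. The same lemma gives (14) for $t\ge s^*-T/2$. For earlier $t$ we have $\vartheta(s^*-t)\ge e^{-2\gamma/T}$, and (14) follows from (23).

By linearity it remains to treat $u_0=0$. For $t\le s+2T$, use (23) with $r=s$. For $t>s+2T$, regard $t-2T$ as the initial time. By (i), the contribution of $u[t-2T]$ has vanished at time $t$. By (23), what remains is at most $CD(t-2T,t)$. ∎

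**Proof of Theorem 3.** Let $v$ be the function (22) with $A_1=1$ and all other $A_j=0$. It solves the heat equation for $t<T$, and

$$v^\eta(x,t)=\rho^{-1/2}e^{\frac{x^2}{4T\rho}-\frac{\omega_1^2t}\rho}\sin\Big(\frac{\omega_1x}\rho+\omega_1\eta\Big).$$

By (9), $Z\equiv0$. By (21), $v(1,t)=\mathcal F(t)v[t]$.

Take $u_0:=\mathcal T^{-1}v[0]$. By Lemma 1, the equation $U-K_0(u^\circ+\mathcal WU)=v(1,\cdot)$ has a locally bounded solution on $[0,T)$. By Lemma 2, the corresponding state is $u=\mathcal T^{-1}v$, which is therefore a closed-loop solution.

Since (13) fails, $2\omega_1^2t/\rho\le1/(2T\rho)$. Substituting $x=1-\rho y$ and using $\omega_1\ge\pi$, we find

$$\|v[t]\|_2^2\ge e^{-1/T}\int_0^1\sin^2\Big(\frac{\omega_1}\rho-\omega_1y\Big)dy\ge\frac14e^{-1/T}.$$

As $\mathcal T$ is bounded on $L^2$, the claim follows. ∎

**Proof of Theorem 1.** In this proof constants may depend on $k$ and on fixed times before $T$. By Lemma 1, the loop is well posed on each $[s,T']$ with $T'<T$, and its control is bounded there. Let $\Phi(t,s)$ be the undisturbed evolution operator. By (6) and (7), $\|\Phi(t,s)h\|_\infty\le C(t-s)^{-1/4}\|h\|_2$ for $t\le T'$.

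*Step 1: $\Phi(s,0)$ has dense range for every $s<T$.* We use a weighted estimate in spectral gaps, in the spirit of Agmon and Nirenberg [2]. Let $\psi^*$ be orthogonal to the range. By Lemma 1, with time reversed and $\alpha=3/4$, the equation

$$w(r)=\langle B(s-r),\psi^*\rangle+\int_r^s\langle B(t-r),k[t]\rangle\,w(t)\,dt$$

has a solution with $|w(r)|\le C(s-r)^{-3/4}$. Put

$$\psi[r]:=S(s-r)\psi^*+\int_r^sS(t-r)k[t]\,w(t)\,dt .$$

Fubini's theorem gives $\langle\psi^*,\Phi(s,0)u_0\rangle=\langle\psi[0],u_0\rangle$ for all $u_0$, so $\psi[0]=0$. In terms of coefficients in the basis $(\phi_j)$,

$$\dot\psi_j=\mu_j\psi_j-k_jw,\qquad \psi_j(0)=0,\qquad w=\sum_jb_j\psi_j ,$$

and the series converges absolutely for each $r<s$.

Fix $s'<s$. For a large integer $i$, let $\Lambda:=(i+\frac12)^2\pi^2$ and $[h]_\Lambda^2:=\int_0^{s'}e^{-2\Lambda r}h(r)^2dr$. Integrate the equation for $\psi_j$ from $0$ if $\mu_j<\Lambda$, and from $s'$ if $\mu_j>\Lambda$. In both cases, Young's inequality gives

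$$[\psi_j]_\Lambda\le\frac{[k_jw]_\Lambda}{|\mu_j-\Lambda|}+\sqrt{s'}\,e^{-\Lambda s'}|\psi_j(s')| .$$

Multiplying by $|b_j|$, summing and using (4), we obtain

$$[w]_\Lambda\le C\sum_j\frac{[k_jw]_\Lambda}{|j-i-\frac12|}+Ce^{-\Lambda s'} .$$

Given $\varepsilon>0$, compactness provides $J$ such that $\sum_{j>J}k_j(r)^2\le\varepsilon^2$ for all $r\le s$. By the Cauchy–Schwarz inequality, the terms with $j>J$ contribute at most $C\varepsilon[w]_\Lambda$. The terms with $j\le J$ contribute $o(1)[w]_\Lambda$ as $i\to\infty$. Taking $\varepsilon$ small, we conclude that $\int_0^{s'}e^{2\Lambda(s'-r)}w^2dr$ stays bounded as $i\to\infty$. Hence $w=0$ on $(0,s')$, and so on $(0,s)$. Then $S(s)\psi^*=0$, which gives $\psi^*=0$.

*Step 2: convergence from every initial time.* Suppose that (P1) holds. Suppose also, for a contradiction, that

$$\sup_{t<T}\|u[t]\|_2\le C\sup|f|\tag{24}$$

whenever $u_0=0$, $d_0=d_1=0$, and $f$ is bounded and continuous.

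Fix $s<T$ and a smooth function $\chi(t)$ that vanishes near $[0,s]$ and equals $1$ near $T$. For $h\in L^2$, the function $\chi(t)\Phi(t,s)h$ is the closed-loop solution with $u_0=0$ and $f=\chi'(t)\Phi(t,s)h$. This $f$ is continuous for $0<x<1$ and bounded by $C\|h\|_2$. So (24) gives $\sup_{s\le t<T}\|\Phi(t,s)\|<\infty$. By (P1), $\Phi(t,s)h\to0$ as $t\to T^-$ for $h$ in the range of $\Phi(s,0)$. By Step 1, this holds for every $h\in L^2$.

*Step 3: a late disturbance.* Take $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|_2=1$. Let $f=\chi_\varepsilon(t)\varphi(x)$, where $0\le\chi_\varepsilon\le1$ is continuous, is supported in $(T-3\varepsilon,T-\varepsilon)$, and has integral $\varepsilon$. The solution $u^\varepsilon$ with zero initial datum vanishes until $T-3\varepsilon$. It is bounded in $L^2$ uniformly in $\varepsilon$ by (24), and it tends to zero at $T$ by Step 2.

For $\psi\in C_c^\infty(0,1)$,

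$$\frac d{dt}\langle u^\varepsilon,\psi\rangle=\langle u^\varepsilon,\mathcal A\psi\rangle+\chi_\varepsilon\langle\varphi,\psi\rangle .\tag{25}$$

Thus $\sup_t|\langle u^\varepsilon,\psi\rangle|=O(\varepsilon)$. By density, $\sup_t|\langle u^\varepsilon,\psi\rangle|\to0$ for every $\psi\in L^2$, and in particular for $\psi=\mathcal A\varphi$. Integrating (25) with $\psi=\varphi$ over $(T-3\varepsilon,T)$ now gives $0=o(\varepsilon)+\varepsilon$, a contradiction. ∎

**Remark 3.** The feedback (11) escapes Step 1. By the proof of Lemma 6, undisturbed states issued from time $0$ satisfy the linear constraints $Z(\cdot,t)=0$ as soon as $t>0$. Only these states have to be removed by time $T$. A later disturbance is kept bounded and is removed during the next period.

## 5 An explicit example

Let $a=1$, let $c$ be any constant, and use the law $U(t)=\mathcal F(t)(u[t]+n[t])$. Then $e^{-c(t-s)}u$ solves the closed loop for $c=0$, in which $\mathcal T=I$ and $K_0=0$, with the disturbances and noise multiplied by $e^{-c(t-s)}$. Estimate (14) involves only time intervals of length at most $2T$. It therefore holds for $u$, with $C$ replaced by $Ce^{2|c|T}$. In this case the controller does not need to know $c$.

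If $T>1/(2\pi)$, we may take $\lambda=0$. With $\xi(t):=|2t/T-1|$, and with the noise omitted, the law on $(0,T)$ becomes

$$U(t)=\operatorname{sgn}(2t-T)\,e^{t/T^2}\,u(\xi(t),t)-\frac1{T-t}\int_{\xi(t)}^1e^{\frac{1-x^2}{4(T-t)}}\,u(x,t)\,dx .\tag{26}$$

By (10), $|U(t)|\le(3e^{1/T}-2)\|u[t]\|_\infty$. By (22), every undisturbed solution started at time $0$ vanishes on the line $x=1-t/T$. The feedback thus creates a virtual Dirichlet boundary that sweeps across the interval at constant speed.

The example of [20] has $c=24$ and, in its prescribed-time case, $T=1.5$. The design there uses a copy of the plant and kernels with parameters $\lambda_n=n^6+\lambda_0$. For the same plant and settling time, (26) gives exact convergence and the estimate (14), with a gain smaller than $4$ at all times.

## 6 Conclusion

The splitting of [20] cannot be removed within the class of integral feedbacks whose kernels are piecewise continuous from $[0,T)$ into $L^2$. It can be removed once a moving point measurement is allowed. The resulting feedback is linear, memoryless, periodic and bounded with respect to the supremum norm. It gives fixed-time ISS with respect to in-domain disturbances, Dirichlet boundary disturbances and measurement noise, under a condition on $\lambda$ and $T$ that is necessary and sufficient for this law.

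We do not know whether the point measurement can be replaced by an $L^2$ kernel that is singular at the initial time, a case that Theorem 1 does not cover. Output feedback and higher space dimensions are not treated here.
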